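# The generic column generation principle: a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Larsson, Migdalas and Patriksson showed that a generic column generation scheme on a compact convex set approaches the solution set. Their hypotheses are that solutions are stable along increasing restrictions, and that the column generation map is closed, recognizes solutions and otherwise leaves the current restriction. We give a shorter proof under the same hypotheses, with one use of compactness and no appeal to the theory of set convergence. Examples show that none of the four hypotheses used can be deleted. We also obtain short proofs of their theorems on truncation and column dropping, under their merit function assumptions. There, the inner algorithms must be closed jointly in the subproblem and the starting point; we show that both theorems fail if closedness is required only for each fixed subproblem.

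**Keywords** Column generation · Simplicial decomposition · Closed point-to-set maps · Column dropping

**Mathematics Subject Classification** Primary 90C25 · Secondary 65K05 · 49J40

## 1 Introduction

We first describe the problem and the assumptions placed on it, and then review the arguments on which this note builds. The paper of Larsson, Migdalas and Patriksson (2015) is cited as LMP, and its numbering of assumptions and theorems is retained.

### 1.1 Statement of the problem

Fix a non-empty, compact and convex set $X\subset\mathbb R^n$. Call its non-empty, compact and convex subsets *regions*, and let $\mathcal R$ be the family of regions. Each region $C$ carries a problem $P(C)$, whose solutions form a set $C^*\subseteq C$. The task is to

$$\text{find a point of } X^*. \qquad [P(X)]$$

For instance, $C^*$ may consist of the minimizers of a function over $C$, or of the solutions of a variational inequality on $C$.

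**Assumption 1** (*solution sets*). For every region $C$, the set $C^*$ is non-empty and compact.

We write $d(x)$ for the Euclidean distance from $x$ to $X^*$.

The *set limit* of an increasing sequence of regions $C_0\subseteq C_1\subseteq\cdots$ is the closure $K$ of their union. This agrees with the usual notion: limits of points $x_k\in C_k$ lie in $K$, and the distance from any point of $K$ to $C_k$ decreases to zero. Since the union is convex, $K$ is a region. Every subsequence of $\{C_k\}$ has the same set limit.

**Assumption 2** (*problem continuity*). If the regions $C_k$ increase to the set limit $K$, and $x_k\in C_k^*$ for all $k$, then all accumulation points of $\{x_k\}$ lie in $K^*$.

### 1.2 Background and motivation

The scheme of LMP abstracts the decomposition method of Dantzig and Wolfe (1960) and the simplicial decomposition method of Holloway (1974) and von Hohenbalken (1977). Its main convergence result is Theorem 1 of LMP, and we know of no other proof of that theorem in full generality. Related results for nonlinear programs are given by García et al. (2003).

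The proof in LMP forms the set limit of the restrictions, extracts a convergent subsequence of iterates, and then extracts a convergent subsequence of the corresponding columns. Adam et al. (2021) follow the same pattern for the double oracle algorithm in continuous games. Its dual form goes back to the cutting plane method of Kelley (1960), for which Eaves and Zangwill (1971) and Hogan (1973) developed a general theory.

Several of our ingredients are borrowed. The set limit, and the roles played by the assumptions, come from LMP. So does the device of examining the worst limiting merit value, used for Theorem 2. Section 3.2.3 of LMP suggests viewing an approximate column generation step as a closed map. Taking limits of iterates and cuts together is customary in cutting plane theory. The descent arguments are in the tradition of Zangwill (1969), and the uniform descent used for Theorem 3 is in that of Polak (1971).

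### 1.3 Preview

Our proofs are organized around one compact set, which contains the state of the algorithm whenever the iterate is at least $\varepsilon$ away from $X^*$. It suffices to show that this set is visited only finitely often.

Section 2 gives the remaining hypotheses of the main theorem, and Sect. 3 proves it. The original proof is already short, and the saving there is modest. The saving is larger in Sect. 4, which treats truncation and column dropping for jointly closed inner descent algorithms.

## 2 Requirements on the column generation problem

To each $x\in X$ corresponds a column generation problem, with solution set $Y(x)\subseteq X$.

**Assumption 3** (*existence of columns*). $Y(x)\neq\emptyset$ for every $x\in X$.

**Assumption 4** (*closedness*). The graph $\{(x,y)\in X\times X\mid y\in Y(x)\}$ is closed.

**Assumption 5** (*fixed points*). A point $x\in X$ satisfies $x\in Y(x)$ if and only if $x\in X^*$.

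**Assumption 6** (*set augmentation*). If $C\neq X$ is a region, $x\in C^*$ and $x\notin Y(x)$, then $Y(x)\cap C=\emptyset$.

## 3 Conceptual algorithm

### 3.1 The algorithm and its convergence

Table 1 gives the scheme. Assumptions 1 and 3 ensure that its steps can be carried out, and that $x^0\in(X^0)^*$.

**Table 1** The conceptual algorithm

| Step | Action |
|---|---|
| 0 (*initiation*) | Choose $x^0\in X$. Put $X^0=\{x^0\}$ and $k=0$. |
| 1 (*termination*) | Stop if $x^k\in Y(x^k)$. |
| 2 (*column generation*) | Choose $y^{k+1}\in Y(x^k)$ and a region $X^{k+1}\supseteq X^k\cup\{y^{k+1}\}$. |
| 3 (*restriction*) | Choose $x^{k+1}\in(X^{k+1})^*$, increase $k$ by one, and go to Step 1. |

**Theorem 1** (convergence of the conceptual algorithm). *Under Assumptions 1–6, either the algorithm stops at a point of $X^*$, or it runs forever and $d(x^k)\to0$.*

*Proof* If the algorithm stops, Assumption 5 applies. Otherwise, let $K$ be the set limit of $\{X^k\}$, fix $\varepsilon>0$, and put

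$$B=\{(x,y)\in X\times K\mid y\in Y(x),\ d(x)\ge\varepsilon\}.$$

This set is compact by Assumption 4, and it contains $(x^k,y^{k+1})$ whenever $d(x^k)\ge\varepsilon$.

If that happened infinitely often, these pairs would accumulate at some $(x,y)\in B$, with $x\in K^*$ by Assumption 2. But $x\notin X^*$, so $K\ne X$ and, by Assumption 5, $x\notin Y(x)$. Assumption 6 then gives $y\notin K$, a contradiction. □

The argument does not depend on how the pairs were computed. We record this for later use.

**Corollary 1** (general columns). *Let Assumption 1 hold, let $K$ be a region, let $G\subseteq X\times X$ be closed, and let $(x^k,y^{k+1})\in G\cap(X\times K)$ for all $k$. Suppose that*

(a) *all accumulation points of $\{x^k\}$ lie in $K^*$;*

(b) *if $(x,y)\in G$, $x\in K^*$ and $y\in K$, then $x\in X^*$.*

*Then $d(x^k)\to0$.*

*Proof* Define $B$ as above, with $(x,y)\in G$ in place of $y\in Y(x)$. An accumulation point $(x,y)\in B$ of the pairs would have $x\in K^*$ by (a), and thus $x\in X^*$ by (b). This contradicts $d(x)\ge\varepsilon$. □

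### 3.2 Remarks

#### 3.2.1 On the comparison with the original proof

The proof in LMP applies compactness first to the iterates and then to the columns. It also cites results on set convergence, both for the existence of the set limit and to place the limiting column in it.

Here compactness is applied once. Since $K$ is closed and contains every column, the condition $y\in K$ can be built into $B$ from the start, and no separate limit argument for the columns remains.

Both proofs rest on the set limit and on Assumptions 2, 4, 5 and 6. We show next that every proof needs these four assumptions. As Assumption 2 speaks only of set limits, some set limit must enter as well.

#### 3.2.2 On the need for the assumptions

The examples in this note all use $X=[0,1]$ and

$$t_k=\tfrac12(1-2^{-k}),\qquad h(x)=\tfrac12(1+x).$$

Thus $t_0=0$, $t_{k+1}=(2t_k+1)/4$, and $t_k$ increases to $1/2$.

**Proposition 1** (no redundancy). *Theorem 1 becomes false if any one of Assumptions 2, 4, 5 and 6 is deleted.*

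*Proof* Unless otherwise stated, take $C^*=\{\max C\}$. Then Assumptions 1 and 2 hold, and $X^*=\{1\}$. Assumption 6 holds provided that all points of $Y(x)$ exceed $x$ whenever $x\notin Y(x)$. In each case below, the assumptions not deleted hold and $x^k\to1/2$.

*Without Assumption 2.* Let $Y(x)=\{h(x)\}$, and redefine $C^*=\{t_{k+1}\}$ for the regions $C=[0,h(t_k)]$, $k\ge0$. Assumption 6 persists because $h(t_{k+1})>h(t_k)$. There is a run with $x^k=t_k$ and $X^{k+1}=[0,h(t_k)]$.

*Without Assumption 4.* Let $Y(x)=\{(2x+1)/4\}$ for $x<1/2$, and $Y(x)=\{1\}$ otherwise. There is a run with $x^k=t_k$ and $X^k=[0,t_k]$.

*Without Assumption 5.* Let $Y(x)=\{\max\{x,(2x+1)/4\}\}$, and use the preceding run.

*Without Assumption 6.* Let $Y(x)=\{1\}$ for $x<1/4$, and $Y(x)=\{0,1\}$ otherwise. There is a run with $x^k=t_{k+1}$, $y^{k+1}=0$ and $X^{k+1}=[0,t_{k+2}]$. □

## 4 A truncated version of the algorithm

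### 4.1 Additional requirements

The two subproblems are now treated by finitely many iterations of algorithms $\mathcal A_r$ and $\mathcal A_c$, whose progress is measured by merit functions.

**Assumption 7** (*merit function for the restrictions*). There is a real function $\psi(C,x)$, defined for $x\in C\in\mathcal R$, such that:

(a) if the regions $C_k$ increase to $K$, $x_k\in C_k$ and $x_k\to x$, then $\psi(C_k,x_k)\to\psi(K,x)$;

(b) $C^*=\arg\min_{x\in C}\psi(C,x)$ for every region $C$.

**Assumption 8** (*merit function for the columns*). There is a continuous function $\Pi:X\times X\to\mathbb R$ with $Y(x)=\arg\min_{y\in X}\Pi(x,y)$. For every region $C$ and every $x\in C^*$, the points of $C^*$ minimize $\Pi(x,\cdot)$ over $C$.

**Assumption 9** (*algorithm for the restrictions*). For $x\in C\in\mathcal R$, the set $\mathcal A_r(C,x)\subseteq C$ is non-empty. Its elements $z$ satisfy $\psi(C,z)\le\psi(C,x)$, strictly unless $x\in C^*$. The map is closed: if $C_k$ increases to $K$, $x_k\to x$, $z_k\to z$ and $z_k\in\mathcal A_r(C_k,x_k)$, then $z\in\mathcal A_r(K,x)$.

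**Assumption 10** (*algorithm for the columns*). For $x,v\in X$, the set $\mathcal A_c(x,v)\subseteq X$ is non-empty. Its elements $w$ satisfy $\Pi(x,w)\le\Pi(x,v)$, strictly unless $v\in Y(x)$. The set of triples $(x,v,w)$ with $w\in\mathcal A_c(x,v)$ is closed.

*Remark 1* (interpretation). Assumptions 9 and 10 spell out two points that LMP leave implicit, and that their proofs use. An iteration started at a solution does not increase the merit value, and closedness holds jointly in the subproblem and the starting point. Section 4.4 shows that closedness for each fixed subproblem is not enough.

### 4.2 The truncated algorithm and its convergence

The truncated algorithm keeps Steps 0 and 1, and replaces the others as in Table 2.

**Table 2** The truncated steps

| Step | Action |
|---|---|
| 2′ | Choose $v^k\in X$ with $\Pi(x^k,v^k)\le\Pi(x^k,x^k)$. Obtain $y^{k+1}$ from $v^k$ by one or more iterations of $\mathcal A_c(x^k,\cdot)$. Choose a region $X^{k+1}\supseteq X^k\cup\{y^{k+1}\}$. |
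| 3′ | Obtain $x^{k+1}$ from $x^k$ by one or more iterations of $\mathcal A_r(X^{k+1},\cdot)$. Increase $k$ by one, and go to Step 1. |

Let $z^k$ be the first inner iterate on the way from $x^{k-1}$ to $x^k$. By Assumption 9,

$$z^k\in\mathcal A_r(X^k,x^{k-1}),\qquad \psi(X^k,x^k)\le\psi(X^k,z^k)\le\psi(X^k,x^{k-1}).\tag{1}$$

Let $G$ be the set of pairs $(x,y)\in X\times X$ for which there are $v,w\in X$ with

$$w\in\mathcal A_c(x,v),\qquad \Pi(x,v)\le\Pi(x,x),\qquad \Pi(x,y)\le\Pi(x,w).\tag{2}$$

**Lemma 1** (truncated columns). *Under Assumptions 5, 8 and 10, the set $G$ is closed and contains every pair $(x^k,y^{k+1})$ produced in Step 2′. If $C$ is a region, $(x,y)\in G$, $x\in C^*$ and $y\in C$, then $x\in X^*$.*

*Proof* The conditions (2) define a compact subset of $X^4$, of which $G$ is a projection. For the pair $(x^k,y^{k+1})$, they hold with $v=v^k$ and $w$ the first inner iterate.

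For the last claim, Assumption 8 gives $\Pi(x,x)\le\Pi(x,y)$. With (2) and Assumption 10,

$$\Pi(x,v)\le\Pi(x,x)\le\Pi(x,y)\le\Pi(x,w)\le\Pi(x,v).$$

All these values are therefore equal. The step from $v$ to $w$ gives no descent, so $v$ minimizes $\Pi(x,\cdot)$ over $X$, and hence so does $x$. Thus $x\in Y(x)$, and $x\in X^*$ by Assumption 5. □

**Theorem 2** (convergence of the truncated algorithm). *Under Assumptions 1, 5 and 7–10, with closedness joint as stated there, either the truncated algorithm stops at a point of $X^*$, or it runs forever and $d(x^k)\to0$.*

*Proof* If the algorithm stops, Assumption 5 applies. Otherwise, let $K$ be the set limit of $\{X^k\}$. By Lemma 1, only condition (a) of Corollary 1 remains to be checked.

Put $\alpha=\limsup_k\psi(X^k,x^k)$. By Assumption 7(a), every accumulation point $x$ of $\{x^k\}$ satisfies $\psi(K,x)\le\alpha$. Choose indices along which $\psi(X^k,x^k)\to\alpha$, $x^{k-1}\to u$ and $z^k\to z$. Then $z\in\mathcal A_r(K,u)$ by Assumption 9, and

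$$\alpha\le\psi(K,z)\le\psi(K,u)\le\alpha.$$

The first inequality follows from (1) and Assumption 7(a), and the second from Assumption 9. The third holds because $u$ is an accumulation point of $\{x^k\}$.

The step from $u$ to $z$ thus gives no descent. Hence $u\in K^*$, and $\alpha$ is the minimum of $\psi(K,\cdot)$ over $K$. By Assumption 7(b), every accumulation point of $\{x^k\}$ lies in $K^*$. □

### 4.3 Column dropping

Now let the region $X^{k+1}$ in Step 2′ be required only to contain $x^k$ and $y^{k+1}$. Relation (1) and Lemma 1 are unaffected.

**Assumption 11** (*set-independent merit function*). There is a function $f$ on $X$ with $\psi(C,x)=f(x)$ whenever $x\in C\in\mathcal R$.

LMP also require that $y-x$ be a descent direction for $f$ at $x$ whenever $\Pi(x,y)<\Pi(x,x)$. We do not need this.

Since the regions need no longer increase, closedness of $\mathcal A_r$ must now hold along all convergent sequences of regions, as it must for the argument in LMP. We use the Blaschke selection theorem in the following form: $\mathcal R$ is compact in the Hausdorff metric (Schneider 2014, Sect. 1.8).

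**Theorem 3** (convergence under column dropping). *Let Assumptions 1, 5 and 7–11 hold, with the closedness in Assumption 9 valid along all Hausdorff convergent sequences of regions. For every $\varepsilon>0$ there is a number $N(\varepsilon)$ such that, in any run with column dropping, at most $N(\varepsilon)$ indices $k$ satisfy $d(x^k)\ge\varepsilon$. A finite run ends in $X^*$, and an infinite run has $d(x^k)\to0$.*

*Proof* Assumption 7(a), applied with $C_k=X$ for all $k$, shows that $f$ is continuous. Put

$$B=\{(C,x,y,z)\in\mathcal R\times X^3\mid x,y\in C,\ (x,y)\in G,\ z\in\mathcal A_r(C,x),\ d(x)\ge\varepsilon\}.$$

These conditions are preserved under limits, so $B$ is compact. On $B$ we have $x\notin C^*$ by Lemma 1, and therefore $f(z)<f(x)$. Hence there is a $\delta>0$, independent of the run, with $f(z)\le f(x)-\delta$ throughout $B$.

By Assumption 5, a run can stop only in $X^*$. So if $d(x^k)\ge\varepsilon$, the run continues and $(X^{k+1},x^k,y^{k+1},z^{k+1})\in B$. Then (1) gives $f(x^{k+1})\le f(x^k)-\delta$. Also by (1), $f(x^k)$ never increases. We may thus take $N(\varepsilon)=(\max_Xf-\min_Xf)/\delta$. □

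### 4.4 On the meaning of closedness

**Proposition 2** (separate closedness is insufficient). *The convergence assertions of Theorems 2 and 3 fail if either $\mathcal A_r$ or $\mathcal A_c$ is required to be closed only for each fixed value of its first argument. This is so even when all other assumptions of LMP hold.*

*Proof* With the notation of Sect. 3.2.2, let

$$C^*=\{\max C\},\qquad \psi(C,x)=-x,\qquad \Pi(x,y)=(y-h(x))^2.$$

Then $Y(x)=\{h(x)\}$, and Assumptions 1–7 and 11 hold. Assumption 8 holds because $\Pi(x,\cdot)$ decreases on $[0,x]$. The extra descent requirement of LMP holds because $\Pi(x,y)<\Pi(x,x)$ forces $y>x$.

For any functions $\sigma$ and $\tau$ with values in $(0,1]$, the maps

$$\mathcal A_c(x,v)=\{v+\sigma(x)(h(x)-v)\},\qquad \mathcal A_r(C,x)=\{x+\tau(C)(\max C-x)\}$$

have the required descent properties and are continuous in their second arguments. Each is jointly closed when its step length is identically one.

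Put $\theta_k=1/(2^k+1)$, so that $t_{k+1}=t_k+\theta_k(h(t_k)-t_k)$. Start at $x^0=0$, take $v^k=x^k$ and $X^{k+1}=[0,y^{k+1}]$, and perform one inner iteration in each step.

If $\tau\equiv1$ and $\sigma(t_k)=\theta_k$ for all $k$, then $x^k=t_k$. The same holds if $\sigma\equiv1$ and $\tau([0,h(t_k)])=\theta_k$ for all $k$. In both cases $x^k\to1/2$, whereas $X^*=\{1\}$. □

## 5 Concluding remarks

The three convergence theorems rest on one observation: a point that solves a restriction, and has a column inside that restriction, solves the original problem. With nested restrictions, the observation is applied to their set limit. With column dropping, it is applied to all restrictions at once, and compactness turns it into a uniform decrease of the merit function.

The bound $N(\varepsilon)$ in Theorem 3 is not explicit. Estimating it for a particular method would require a lower bound on the decrease $\delta$, and thus quantitative information on the two inner algorithms.
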